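# How Many Centers Does Vertical Federated $k$-Means Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL), each of $T$ parties holds some of the features of the same $n$ points in $\mathbb R^d$. Huang, Li, Sun and Zhao proved that a $k$-means coreset needs $\Omega(n)$ communication when $k\ge3$, and obtained sublinear communication under a data assumption. We make no assumption, and ask how many centers the server must output to compete with the best $k$ centers using sublinear communication. We determine this number $K^\star(k,T)$ exactly. It equals $\lfloor k^2/4\rfloor+1$ for two parties and $2^{k-2}+1$ for $T\ge k-2$. With $K^\star$ centers, a $(1+\varepsilon)$-approximation can be found with high probability using $\mathrm{poly}(k,T,d,1/\varepsilon,\log n)$ communication. With one center fewer, no finite ratio can be achieved with high probability using $o(n)$ bits. In particular, $3$-means is easy although its coresets are hard, and $4$-means is hard.

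## 1 Introduction

In vertical federated learning, several parties describe the same individuals by different features. Since nobody sees a whole data point, even deciding whether a given point occurs in the dataset can take $\Omega(n)$ bits. This matters for $k$-means clustering, where one overlooked point may dominate the cost.

Ding et al. [8] gave constant-factor approximations with communication linear in $n$. Huang et al. [10] introduced coresets to this model. Their communication is independent of $n$ if one party approximately preserves all pairwise distances. On general data they obtain a guarantee that discards outliers, and they prove that a true coreset needs $\Omega(n)$ communication for $k\ge3$.

That lower bound concerns evaluating *every* set of centers, and does not say whether one good set is hard to find. With enough extra centers, it is easy. If each party solves $k$-means on its own features, the product of the local solutions, which is the grid used in [8], costs at most the global optimum. However, this grid has $k^T$ points. We therefore ask:

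> *What is the smallest number of centers with which the server can match the optimal $k$-means cost, on every dataset, using communication sublinear in $n$?*

**Our contribution.** For $s\ge1$ and $k\ge2$, define
$$h_T(s)=\max\Big\{\prod_{j=1}^T a_j:\ a_j\in\mathbb Z_{\ge1},\ \sum_{j=1}^T(a_j-1)=s-1\Big\},\qquad K^\star(k,T)=h_T(k-1)+1 .$$
We show that $K^\star$ is the answer.

1. With $K^\star$ centers, the server can achieve $1+\varepsilon$ times the optimal $k$-means cost. The communication is polynomial in $k,T,d,1/\varepsilon,\log n$ and $\log(1/\delta)$, where $\delta$ is the failure probability (Theorem 5.2).
2. For fixed $k$, fewer centers require $\Omega(n)$ bits for any finite ratio, provided $\delta\le1/(3K^\star)$. For $\delta=0.01$, sublinear communication still requires more than $0.97K^\star$ centers (Theorem 5.1).
3. Behind the upper bound is a coreset that needs no data assumption and accounts for every point, after each query is enlarged to its *hull* (Theorem 4.1). For $k\le2$ it is an ordinary coreset.

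| $K^\star(k,T)$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=10$ | general $k$ |
|---|---|---|---|---|---|---|
| $T=2$ | 2 | 3 | 5 | 7 | 26 | $\lfloor k^2/4\rfloor+1$ |
| $T=3$ | 2 | 3 | 5 | 9 | 49 | $(1+o(1))k^3/27$ |
| $T\ge k-2$ | 2 | 3 | 5 | 9 | 257 | $2^{k-2}+1$ |

The threshold does not depend on the approximation ratio, and it stays bounded as $T$ grows. For every $T\ge2$, ordinary $k$-means can be solved with sublinear communication exactly when $k\le3$, whereas coresets can be built exactly when $k\le2$.

### 1.1 More related works

**Vertical clustering.** The closest works are [8, 10]. The problem in [8] includes an assignment of all $n$ points, so its output already has linear size. Li, Wang and Li [15] estimate the weights of the product grid by differentially private cardinality sketches, and their guarantee has an additive error. To our knowledge, the full grid was the only known way to obtain a purely multiplicative guarantee on all datasets with $o(n)$ communication.

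**Other models.** When points are distributed instead of features, $k$ centers suffice for communication polylogarithmic in $n$, and the optimal cost is well studied [5, 6]. For turnstile streams, where an entry may be updated many times, Dexter et al. [7] give an $\tilde O(n/\varepsilon^2+dk/\varepsilon)$ space algorithm. They also prove lower bounds from set disjointness, including $\Omega(n)$ for finding centers.

**Techniques.** We borrow several ideas. Finding an element outside a known subspace by linear tests is familiar from graph sketching [1]. Our layers resemble the decompositions used to sparsify cuts and codes [2, 13]. Our labels are a variant of Chen's rings [4], and our pilot samples follow Indyk [11]. Lemma A.1 refines Odlyzko's bound on the number of Boolean points in a subspace [16]. The case distinction in Lemma D.1 is inspired by the separation condition of Ostrovsky et al. [17]. The new ingredients are the hull, its connection with sampling, and the rule that selects the center to be left out of it.

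## 2 Problem Formulation/Model

**Vertical federated learning model.** The dataset $X$ has rows $x_i=(x_i^{(1)},\dots,x_i^{(T)})\in\mathbb R^d$, $i\in[n]$. Party $j$ holds all the blocks $x_i^{(j)}\in\mathbb R^{d_j}$, where $d_j\ge1$. As in [10], the parties talk to a server, which produces the output. We allow shared randomness and do not charge for local computation.

Our schemes send only bits and coordinates of sampled rows, and we charge one unit for each. Our lower bound counts bits and uses small integer inputs. The notation $\mathrm{poly}(\cdot)$ denotes a polynomial of absolute constant degree.

For $I\subseteq[n]$ and a finite nonempty $C\subset\mathbb R^d$, let $\mathrm{cost}(I,C)=\sum_{i\in I}\mathrm{dist}(x_i,C)^2$. We write $\mathrm{cost}(X,C)$ when $I=[n]$. For a multiset $S$ of indices with positive weights $w$, $\mathrm{cost}(S,C)$ is the corresponding weighted sum. Let $\mathrm{OPT}(I)=\min_{|C|\le k}\mathrm{cost}(I,C)$ and $\mathrm{OPT}=\mathrm{OPT}([n])$. We call $(S,w)$ an *$\varepsilon$-coreset* if $\mathrm{cost}(S,C)\in(1\pm\varepsilon)\,\mathrm{cost}(X,C)$ whenever $|C|\le k$.

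**Definition 2.1 (Vertical $k$-means clustering (VKMC) with extra centers).** A *$(K,\alpha)$-solution* is a set $C\subset\mathbb R^d$ with $|C|\le K$ and $\mathrm{cost}(X,C)\le\alpha\cdot\mathrm{OPT}$.

**Problem 1.** Find the least $K$ for which the server can compute a $(K,\alpha)$-solution with high probability using $o(n)$ communication.

A dataset with exactly $k$ distinct points shows that $K\ge k$ is necessary.

**Closures and hulls.** If two parties see many points on three corners of an axis-parallel rectangle, they cannot cheaply rule out the fourth corner [10]. The next definition generalizes this example.

**Definition 2.2 (Closure).** In a product set $\Sigma_1\times\dots\times\Sigma_T$, a *symbol* is a pair $[j,z]$ with $z\in\Sigma_j$. In the $\mathbb F_2$-vector space with the symbols as a basis, let $e(x)=\sum_j[j,x^{(j)}]$. The *closure* of a set $Y$ is
$$\mathrm{cl}(Y)=\{x:\ e(x)\in\mathrm{span}\,e(Y)\}.$$
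For a finite nonempty $A\subset\mathbb R^d=\prod_j\mathbb R^{d_j}$, let $N_r(A)=\{y:\mathrm{dist}(y,A)\le r\}$ and
$$\rho_A(x)=\inf\{r\ge0:\ x\in\mathrm{cl}(N_r(A))\}.$$

For $T=2$, regard $Y$ as the edge set of a bipartite graph. The closure turns each connected component into a complete bipartite graph.

**Lemma 2.3 (Properties of $\rho$).**

- (a) $\rho_A(x)\le\mathrm{dist}(x,A)$, and $\rho_{A'}\le\rho_A$ whenever $A\subseteq A'$.
- (b) $\rho_A$ is $1$-Lipschitz.
- (c) If $Y$ is finite and $x\in\mathrm{cl}(Y)$, then $\rho_A(x)\le\max_{y\in Y}\rho_A(y)$.

A point with small $\rho_A$ can be far from $\mathrm{cl}(A)$, because nearby symbols merge as $r$ grows and create new closure points. Nevertheless, one small set serves all scales at once.

**Theorem 2.4 (Hull).** Every finite nonempty $A\subset\mathbb R^d$ has a *hull* $H(A)\supseteq A$, determined by $A$ and the partition of the features, such that $|H(A)|\le h_T(|A|)$ and
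$$\mathrm{dist}(x,H(A))\le2|A|\sqrt T\,\rho_A(x)\qquad\text{for all }x\in\mathbb R^d.$$

Both proofs are in Appendix A.

## 3 A Sampling Scheme for VFL without Data Assumptions

We build a coreset for all rows outside one fixed set $O$. Unlike the outliers of the robust coresets in [10], the rows of $O$ remain under control, since they lie near the closure of the sample.

**Definition 3.1 (Spanning coreset).** A weighted multiset $(S,w)$ of indices is an *$(\varepsilon,\sigma)$-spanning coreset* if there are a partition $[n]=I\cup O$ and numbers $0<u_i<w(S)$, $i\in[n]$, with the following properties.

- **(S1)** $|\mathrm{cost}(S,C)-\mathrm{cost}(I,C)|\le\varepsilon\,(\mathrm{cost}(I,C)+\mathrm{OPT})$ whenever $|C|\le k$.
- **(S2)** $\sum_{i\in O}1/u_i\le\sigma$.
- **(S3)** For every $i\in[n]$, finite nonempty $A$ and $r\ge0$: if $w(\{s\in S:\rho_A(x_s)>r\})\le u_i$, then $\rho_A(x_i)\le r+\sqrt{\mathrm{OPT}/u_i}$.

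Put $P_A=\sum_{s\in S}w(s)\rho_A(x_s)^2$. Markov's inequality and (S3), with $r=\sqrt{P_A/u_i}$, give
$$\rho_A(x_i)^2\le\frac{2(P_A+\mathrm{OPT})}{u_i}\qquad(i\in[n]).\tag{1}$$

**Theorem 3.2 (Constructing spanning coresets).** For every dataset and all $\varepsilon,\sigma,\delta\in(0,1)$, Algorithm 1 gives the server an $(\varepsilon,\sigma)$-spanning coreset, together with its rows, with probability at least $1-\delta$. Its communication is $\mathrm{poly}(k,T,d,1/\varepsilon,1/\sigma,\log n,\log(1/\delta))$.

The proof, including the sample sizes, is in Appendix B. The parties can cheaply sample a row whose label vector lies outside a given subspace. They use this to split the rows into $O(\log n)$ layers, whose spans survive the deletion of a small fraction of each layer. Uniform sampling within a layer then misses only rows that are spanned by the others.

Throughout, $\ell=1+\lfloor\log_2n\rfloor$ and $D=kT\ell$.

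> **Algorithm 1: Layered sampling in the VFL model**
>
> 1. Each party $j$ computes an optimal $k$-means clustering of its blocks. It ranks the rows of each cluster $1,2,\dots$ by decreasing distance from the center. Row $i$ gets the label $\lambda_i^{(j)}=(\text{cluster number},\lfloor\log_2\text{rank}\rfloor)$. Write $v_i=e(\lambda_i)\in\mathbb F_2^D$.
> 2. Set $V_0=\{0\}$ and $S=\emptyset$. For $t=1,2,\dots$, while $R_t=\{i:v_i\notin V_{t-1}\}$ is nonempty:
>    - (a) The server collects the labels of a uniform sample from $R_t$. Let $\hat\mu(V)$ be the fraction of sampled rows with $v_i\in V$.
>    - (b) It broadcasts a subspace $V_t\supseteq V_{t-1}$ maximizing $\hat\mu(V)-\dim(V)/(4D)$. Layer $t$ is $X_t=\{i\in R_t:v_i\in V_t\}$.
>    - (c) It obtains an estimate $\tilde n_t\in(1\pm\varepsilon/4)n_t$ of $n_t=|X_t|$.
>    - (d) It determines a subset $X_t'\subseteq X_t$ by Lemma B.3, with $\beta=\sigma/(32D\ell)$.
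>    - (e) It draws $m$ uniform rows of $X_t$, and adds those in $X'_t$ to $S$, each with weight $\tilde n_t/m$.
> 3. Return $(S,w)$.

## 4 Coreset Construction for VKMC up to Hulls

By [10, Theorem 5.1], a cheaply constructed sample cannot estimate the cost of every query when $k\ge3$. It can still avoid overestimates, and every underestimate is repaired by passing to the hull.

**Theorem 4.1 (Coresets up to hulls).** For every dataset and all $\varepsilon,\delta\in(0,1)$, communication $\mathrm{poly}(k,T,d,1/\varepsilon,\log n,\log(1/\delta))$ suffices to construct $(S,w)$ such that, with probability at least $1-\delta$, every $C$ with $|C|\le k$ satisfies
$$\mathrm{cost}(S,C)\le(1+\varepsilon)\,\mathrm{cost}(X,C),\qquad \mathrm{cost}(X,H(C))\le(1+\varepsilon)\,\mathrm{cost}(S,C)+\varepsilon\,\mathrm{OPT}.$$
For $k\le2$, such a pair $(S,w)$ is a $2\varepsilon$-coreset.

The proof is in Appendix C. Solving $k$-means on $S$ and returning the hull gives a $(1+O(\varepsilon))$-approximation with $h_T(k)$ centers. The next section shows that the right number is $h_T(k-1)+1$.

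## 5 The Number of Centers for VKMC

We begin with the lower bound and then match it. The proofs are in Appendix D.

**Communication complexity lower bound.** For $k\in\{2,3\}$ we have $K^\star=k$, so there is nothing to prove. For $k\ge4$ and $T\ge2$ we have $K^\star\ge2(k-2)+1>k$.

**Theorem 5.1 (Fewer than $K^\star$ centers).** Let $T\ge2$, $n\ge k\ge4$, $k\le K<K^\star$ and $\alpha\ge1$. Put $\theta=(K^\star-K)/(K^\star-k)$. Any scheme that outputs a $(K,\alpha)$-solution with probability at least $1-\theta/3$ on every dataset exchanges $\Omega(\theta n/k^2)$ bits. This holds even if all coordinates are integers of magnitude $O(k\sqrt\alpha)$.

For $K=k$ the theorem allows failure probability $1/3$. For $K\le0.97K^\star$ it allows $0.01$.

In the hard instance, $k-1$ frequent points lie on the axes of a grid with $K^\star-1$ points, and one more point lies next to the origin. The server must cover the whole grid, because a row could be hiding anywhere on it. It must also cover the extra point, because the optimum could be zero.

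**Communication-efficient clustering.** To match this bound, we keep all $k$ centers found on the coreset but take the hull of only $k-1$ of them.

If two of these centers can be merged cheaply, one center can be left out of the hull at little cost. Otherwise they correspond one-to-one to the optimal centers. An unsampled row can then be badly served only near a light center, and such a row forces that center to lie near the closure of the heavier ones. Algorithm 2 handles both cases without knowing $\mathrm{OPT}$.

> **Algorithm 2: Vertical $k$-means with $K^\star$ centers**
>
> 1. Set $\varepsilon_0=\varepsilon/10$ and $\Gamma=408k^2T/\varepsilon_0^2$. Construct an $(\varepsilon_0,\varepsilon_0/\Gamma)$-spanning coreset $(S,w)$.
> 2. Compute an optimal $k$-means solution $B$ for $(S,w)$. Assign each sample to a nearest center and delete unused centers. If $|B|<k$, set $A=B$ and return $H(A)$.
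> 3. Order $B=\{b_1,\dots,b_k\}$ so that the cluster weights satisfy $w_1\ge\dots\ge w_k$. Let $B_{<a}=\{b_1,\dots,b_{a-1}\}$ and $\Delta=\min_{a\ge2}w_a\,\mathrm{dist}(b_a,B_{<a})^2$.
> 4. Call $a\ge2$ *redundant* if $w_a\,\rho_{B_{<a}}(b_a)^2\le\Delta$. Let $q$ be the largest redundant index.
> 5. Set $A=B\setminus\{b_q\}$ and return $H(A)\cup\{b_q\}$.

An index attaining $\Delta$ is redundant by Lemma 2.3(a), so $q$ exists.

**Theorem 5.2 ($K^\star$ centers suffice).** For every dataset, $k\ge2$ and $\varepsilon,\delta\in(0,1)$, Algorithm 2 returns a $(K^\star(k,T),1+\varepsilon)$-solution with probability at least $1-\delta$. Its communication is $\mathrm{poly}(k,T,d,1/\varepsilon,\log n,\log(1/\delta))$.

The communication is polynomial in $k$ and $T$ even when $K^\star$ is exponential, because the server forms the hull by itself.

## 6 Conclusion and Future Directions

The communication complexity of vertical $k$-means drops from linear to polylogarithmic in $n$ at exactly $K^\star(k,T)$ centers, for every approximation ratio greater than one.

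Our results are theoretical, and we have not optimized the polynomial in Theorem 5.2. The scheme is also interactive and reveals the sampled rows to the server. It would be interesting to know whether the same threshold can be reached in one round, or with a privacy guarantee.

# Appendix

## A Omitted Proofs in Section 2

Write $Y^{(j)}=\{y^{(j)}:y\in Y\}$. The closure is monotone and idempotent. If $x\in\mathrm{cl}(Y)$, then $x^{(j)}\in Y^{(j)}$ for every $j$.

A map between product sets is *partywise* if it has the form $\phi(x)=(\phi_1(x^{(1)}),\dots,\phi_T(x^{(T)}))$. The linear map $[j,z]\mapsto[j,\phi_j(z)]$ sends $e(x)$ to $e(\phi(x))$. Hence
$$\phi(\mathrm{cl}(Y))\subseteq\mathrm{cl}(\phi(Y)).\tag{2}$$

*Proof of Lemma 2.3.* Part (a) follows from $Y\subseteq\mathrm{cl}(Y)$ and monotonicity. Translations are partywise, so by (2), $x\in\mathrm{cl}(N_r(A))$ implies $x+v\in\mathrm{cl}(N_{r+\|v\|}(A))$. This gives (b). For (c), any $r>\max_Y\rho_A$ satisfies $Y\subseteq\mathrm{cl}(N_r(A))$, and hence $x\in\mathrm{cl}(N_r(A))$. ∎

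**Lemma A.1 (Size of a closure).** If $Z\ne\emptyset$ and $e(Z)$ has rank at most $s$, then $|Z|\le h_T(s)$. In particular, $|\mathrm{cl}(Y)|\le h_T(s)$ whenever $|Y|\le s$.

*Proof.* We use induction on $T$. For $T=1$, distinct points have independent vectors, and $h_1(s)=s$.

For $T>1$, split $Z$ into fibers according to the last block. Points from different fibers have independent vectors, so the number $a$ of fibers is at most $s$. Fix one fiber and add one point from each of the others. Each added point brings a new symbol and raises the rank by one. Thus the fixed fiber has rank at most $s-a+1$. Deleting the last block is injective on this fiber and does not increase its rank. Therefore $|Z|\le a\,h_{T-1}(s-a+1)\le h_T(s)$. ∎

*Proof of Theorem 2.4.*

**Construction.** Form a graph on the symbols occurring in $A$. Join any two symbols $[j,z],[j,z']$ of the same party by an edge, with length $\|z-z'\|$ and vector $[j,z]+[j,z']$. Let $V=\mathrm{span}\,e(A)$. Scan the edges by nondecreasing length. Keep an edge if its vector is outside the span of $V$ and the vectors already kept. Here and below, ties are broken by a fixed rule.

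Suppose $p$ edges are kept, and let $W_i$ be the span of the first $i$ of them, for $0\le i\le p$. The kept vectors are independent modulo $V$, so $V\cap W_p=\{0\}$. Consequently
$$(V+W_i)\cap W_p=W_i.\tag{3}$$

Let $G=\prod_jA^{(j)}$ and $G_i=\{g\in G:e(g)\in V+W_i\}$, so that $A\subseteq G_0\subseteq\dots\subseteq G_p$. Write $g\sim_ig'$ if $e(g)+e(g')\in W_i$. The space $W_i$ consists of the vectors with an even number of symbols in each component of the first $i$ kept edges. So $g\sim_i g'$ means that, for each $j$, these edges connect $[j,g^{(j)}]$ to $[j,g'^{(j)}]$. By (3),
$$g,g'\in G_i\ \text{ and }\ g\sim_pg'\quad\Longrightarrow\quad g\sim_ig'.\tag{4}$$

From each $\sim_p$-class of $G_p$, choose a member that lies in $G_i$ for the smallest possible $i$. Let $H(A)$ be the set of chosen points. By (4), each class contains at most one point of $G_0$. Hence $A\subseteq H(A)$.

**Size.** Let $\phi$ be the partywise map that sends each symbol to its component under all kept edges. Its linear extension vanishes on $W_p$, so $\phi(G_p)\subseteq\mathrm{cl}(\phi(A))$. Moreover, $\phi$ is injective on $H(A)$. Lemma A.1 gives $|H(A)|\le h_T(|A|)$.

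**Distance.** Suppose $x\in\mathrm{cl}(N_r(A))$. Let $i$ be the number of kept edges of length at most $2r$. Every edge of length at most $2r$ has its vector in $V+W_i$.

Let $\nu$ be the partywise map that moves block $j$ to a nearest point of $A^{(j)}$. If $\|y-a\|\le r$ with $a\in A$, then each block of $\nu(y)$ is within $2r$ of the corresponding block of $a$. Thus $e(\nu(y))\in V+W_i$ for all $y\in N_r(A)$. By (2), $g=\nu(x)$ belongs to $G_i$. Also $\|x^{(j)}-g^{(j)}\|\le r$, since $x^{(j)}$ is a block of some point of $N_r(A)$.

The chosen member $g'$ of the class of $g$ also lies in $G_i$, so $g\sim_ig'$ by (4). Their $j$th symbols are therefore joined by at most $|A|-1$ edges of length at most $2r$. It follows that $\|x-g'\|\le\sqrt T\,(2|A|-1)r$. Taking the infimum over $r$ finishes the proof. ∎

## B Proof of Theorem 3.2

We use the following uniform convergence bound [14]. For a family of subsets of a finite set with VC dimension $\kappa$, a sample of $O(\xi^{-2}(\kappa+\log(1/\eta)))$ independent uniform elements estimates the relative size of every member within $\pm\xi$, with probability at least $1-\eta$.

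A family of $N$ sets has VC dimension at most $\log_2N$, and a chain has VC dimension at most one. Complements of unions of at most $k$ balls in $\mathbb R^d$ have VC dimension $O(dk\log(2k))$ [3]. Intersecting all members with a fixed set does not increase the dimension.

### B.1 Sampling outside a subspace

**Lemma B.1 (Access to $R$).** Let $V\subseteq\mathbb F_2^D$ be a subspace known to everyone, and let $R=\{i:v_i\notin V\}$. Using $\mathrm{poly}(T,1/\zeta,\log n,\log(1/\eta))$ bits, the server can decide whether $R$ is empty and, if it is not, draw a uniform element of $R$ and estimate $|R|$ within a factor $1\pm\zeta$. The failure probability is at most $\eta$.

*Proof.* We first test whether a public list $i_1,\dots,i_N$ meets $R$. Draw shared independent uniform vectors $f_1,\dots,f_N\in V^\perp$. Party $j$ sends the bit $\sum_s\langle f_s,[j,\lambda_{i_s}^{(j)}]\rangle$. These bits sum to $\sum_s\langle f_s,v_{i_s}\rangle$, which is zero if the list avoids $R$ and is uniform otherwise. Repetition decreases the error exponentially. The list $1,\dots,n$ decides emptiness.

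For $R\neq\emptyset$, take a shared sequence of independent uniform indices. Its first $\lceil n\ln(1/\eta')\rceil$ entries meet $R$ with probability at least $1-\eta'$. Binary search with the above test finds the first entry in $R$. This entry is uniform in $R$. Its position is geometric with mean $n/|R|$ and variance at most the square of the mean. A median of means of $O(\zeta^{-2}\log(1/\eta))$ such positions estimates $|R|$. Choose $\eta'$ and the test errors small enough for a union bound. ∎

Until the end of this appendix we treat these operations as error-free. Put $\eta=\delta/(10\ell)$.

### B.2 The layers

Let $\hat x_i^{(j)}$ be the local center of row $i$ at party $j$. Then $\hat x_i$ is the image of $\lambda_i$ under a fixed partywise map.

**Lemma B.2 (Properties of the layers).** Use $O(D^2(D^2+\log(1/\eta)))$ samples in Step 2(a). With probability at least $1-\ell\eta$, the following hold for all $t$.

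- (a) $n_t>|R_t|/2$. Hence $n_1\ge n_2\ge\cdots$, and there are at most $\ell$ layers.
- (b) If a subspace $W$ contains $V_{t-1}$ but does not contain $V_t$, then at least $n_t/(8D)$ rows of $X_t$ have $v_i\notin W$.
- (c) Every $i\in X_t$ satisfies $\|x_i-\hat x_i\|^2\le8D\cdot\mathrm{OPT}/n_t$.

*Proof.* Let $\mu(V)$ be the fraction of rows of $R_t$ with $v_i\in V$. There are at most $2^{D^2}$ subspaces. So in each iteration, with probability at least $1-\eta$, we have $|\hat\mu-\mu|\le1/(16D)$ on all of them. Assume this for each of the first $\ell$ iterations that takes place.

(a) Comparing $V_t$ with the whole space gives $\hat\mu(V_t)\ge3/4$, so $\mu(V_t)>1/2$.

(b) The subspace $W\cap V_t$ is a candidate in Step 2(b), and has smaller dimension than $V_t$. Hence $\hat\mu(V_t)-\hat\mu(W\cap V_t)\ge1/(4D)$. It follows that $\mu(V_t)-\mu(W\cap V_t)\ge1/(8D)$.

(c) Let $L_j$ be the optimal local cost of party $j$. Projecting a global optimum shows that $\sum_jL_j\le\mathrm{OPT}$.

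Fix $i\in X_t$ and $j$. Let $W$ be the hyperplane on which the coordinate $[j,\lambda_i^{(j)}]$ vanishes. Since $v_i\in V_t\setminus W$, there is a least $t'\le t$ with $V_{t'}\not\subseteq W$. By (a) and (b), at least $n_t/(8D)$ rows carry the label $\lambda_i^{(j)}$ at party $j$.

A label with second entry $h$ is carried by at most $2^h$ rows, each of rank at least $2^h$. So row $i$ has rank at least $n_t/(8D)$. Its rank times its squared distance from the local center is at most $L_j$. Therefore $\|x_i^{(j)}-\hat x_i^{(j)}\|^2\le8DL_j/n_t$, and we sum over $j$. ∎

### B.3 Sampling within a layer

**Lemma B.3 (Trimming).** Let $Y\subseteq[n]$ have size $N\geq 1$, and let $\beta\in(0,1)$. From $\mathrm{poly}(k,1/\beta,\log(1/\eta))$ uniform rows of $Y$, the server can determine a subset $Y'\subseteq Y$, in the sense that it can decide from $x_i$ whether a row $i\in Y$ belongs to $Y'$. With probability at least $1-2\eta$, we have $|Y\setminus Y'|\le\beta N$ and
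$$\mathrm{dist}(x_i,C)^2\le\frac\Lambda N\big(\mathrm{OPT}(Y)+\mathrm{cost}(Y',C)\big)\qquad\text{for all }i\in Y'\text{ and all }C,\tag{5}$$
where $\Lambda=O(k\beta^{-2}\log(k/\eta))$.

*Proof.* Put $\gamma=\beta/5$ and $r_0^2=\mathrm{OPT}(Y)/(\gamma N)$. At most $\gamma N$ rows are farther than $r_0$ from an optimal solution for $Y$. The others form at most $k$ groups of diameter at most $2r_0$.

Draw a first sample $Z$ of $z=\lceil(k/\gamma)\ln(k/\eta)\rceil$ rows. With probability at least $1-\eta$, it meets every group of size at least $\gamma N/k$. Then all but $2\gamma N$ rows are within $2r_0$ of $Z$.

Assign each row of $Y$ to a nearest point of $Z$ by a fixed rule. Let the *cell* $Q(c,r)$ consist of the rows assigned to $c\in Z$ that are within distance $r$ of it. For each $c$ these cells form a chain. So a second sample of polynomial size estimates all their relative sizes within $\gamma/(2z)$, with probability at least $1-\eta$.

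Choose the least $r\geq0$ for which the estimates sum to at least $1-5\gamma/2$. Then $r\le2r_0$, and the cells of radius $r$ contain at least $(1-3\gamma)N$ rows. Let $Y'$ be the union of those cells whose estimate is at least $\gamma/z$. The other cells contain at most $3\gamma N/2$ rows in total, so $|Y\setminus Y'|\le\beta N$.

A retained cell $Q$ has diameter at most $4r_0$ and size at least $\gamma N/(2z)$. For $i\in Q$, averaging the squared triangle inequality over $Q$ gives
$$\mathrm{dist}(x_i,C)^2\le32r_0^2+\frac{2\,\mathrm{cost}(Q,C)}{|Q|}.$$
This proves (5) with $\Lambda=32z/\gamma$. ∎

### B.4 Completing the proof

By Lemma B.2(a), we can sample from $X_t$ by sampling from $R_t$, reading the labels and rejecting. Each draw is accepted with probability at least $1/2$. Also $n_t=|R_t|-|R_{t+1}|$ and $|R_t|+|R_{t+1}|\le3n_t$. So Lemma B.1 with $\zeta=\varepsilon/12$ implements Step 2(c).

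Let $\xi=\min\{\varepsilon/(2\Lambda),1/(32D)\}$ and
$$m=O\big(\xi^{-2}(dk\log(2k)+D^2+\log(1/\eta))\big).$$
With probability at least $1-\eta$, the sample of Step 2(e) estimates within $\pm\xi$ the relative size in $X_t$ of all the sets
$$\{i\in X'_t:\mathrm{dist}(x_i,C)^2>\tau\}\quad(|C|\le k,\ \tau\ge0),\qquad\{i\in X'_t:v_i\notin W\}\quad(W\text{ a subspace}).$$
Assume that all these events hold. Let $S_t$ be the part of $S$ drawn from layer $t$. Define
$$I=\bigcup_tX'_t,\qquad O=[n]\setminus I,\qquad u_i=\frac{n_t}{32D}\quad(i\in X_t).$$

**Property (S1).** Put $E_t=\mathrm{OPT}(X_t)+\mathrm{cost}(X'_t,C)$. By (5), squared distances on $X'_t$ lie in $[0,\Lambda E_t/n_t]$. Integrating over $\tau$ in this interval shows that the weights $n_t/m$ would estimate $\mathrm{cost}(X'_t,C)$ within $\xi\Lambda E_t\le\varepsilon E_t/2$. With the weights $\tilde n_t/m$, the error is at most
$$(1+\varepsilon/4)\,\varepsilon E_t/2+\varepsilon E_t/4\le\varepsilon E_t.$$
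Sum over $t$ and use $\sum_t\mathrm{OPT}(X_t)\le\mathrm{OPT}$.

**Property (S2).** Each layer contributes at most $\beta n_t\cdot32D/n_t=\sigma/\ell$.

**Property (S3).** Suppose $W$ contains $V_{t-1}$ but not $V_t$. Since $\beta,\xi\le1/(32D)$, Lemma B.2(b) gives
$$w(\{s\in S_t:v_s\notin W\})\ge\tilde n_t\Big(\frac1{8D}-\beta-\xi\Big)>\frac{n_t}{32D}.\tag{6}$$
Taking $t=1$ and $W=\{0\}$ shows that $w(S)>u_i$ for all $i$.

Now let $i\in X_t$, and let $A$ and $r$ satisfy the hypothesis of (S3). Define
$$S'=\{s\in S_1\cup\dots\cup S_t:\rho_A(x_s)\le r\},\qquad W=\mathrm{span}\{v_s:s\in S'\}.$$
We claim that $V_t\subseteq W$. Otherwise, apply (6) to the least $t'\le t$ with $V_{t'}\not\subseteq W$. The samples of $S_{t'}$ outside $W$ have total weight greater than $n_{t'}/(32D)\ge u_i$. None of them is in $S'$, so all have $\rho_A>r$. This contradicts the hypothesis.

Thus $v_i\in W$, and (2) gives $\hat x_i\in\mathrm{cl}(\{\hat x_s:s\in S'\})$. By Lemma B.2(a) and (c), every row $s$ of the first $t$ layers satisfies $\|x_s-\hat x_s\|\le\frac12\sqrt{\mathrm{OPT}/u_i}$. Lemma 2.3(b) and (c) now give
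$$\rho_A(x_i)\le\tfrac12\sqrt{\mathrm{OPT}/u_i}+\max_{s\in S'}\rho_A(\hat x_s)\le r+\sqrt{\mathrm{OPT}/u_i}.$$

**Communication and failure probability.** If a layer needs $m'$ accepted samples in total, then $O(m'+\log(1/\eta))$ draws suffice with probability at least $1-\eta$. We abort if this budget is exceeded, or if there are more than $\ell$ layers.

The scheme then makes at most $N_0$ calls to Lemma B.1, where $N_0$ is polynomial in the parameters of the theorem. It also sends the labels and coordinates of at most $N_0$ rows, and broadcasts at most $\ell$ subspaces of $D^2$ bits each. Run each call with failure probability $\delta/(2N_0)$. The other bad events have total probability at most $5\ell\eta=\delta/2$. This proves Theorem 3.2. ∎

## C Proof of Theorem 4.1

Take an $(\varepsilon/4,\sigma)$-spanning coreset with $\sigma=\varepsilon/(16k^2T)$. The first inequality follows from (S1), since both $\mathrm{cost}(I,C)$ and $\mathrm{OPT}$ are at most $\mathrm{cost}(X,C)$.

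For the second, $C\subseteq H(C)$ and (S1) give
$$\mathrm{cost}(I,H(C))\le\mathrm{cost}(I,C)\le(1+\varepsilon/2)\,\mathrm{cost}(S,C)+(\varepsilon/2)\,\mathrm{OPT}.$$
By Lemma 2.3(a), $P_C\le\mathrm{cost}(S,C)$. So Theorem 2.4, (1) and (S2) give
$$\mathrm{cost}(O,H(C))\le8k^2T\sigma\,(P_C+\mathrm{OPT})\le(\varepsilon/2)\big(\mathrm{cost}(S,C)+\mathrm{OPT}\big).$$
Adding the two bounds proves the second inequality.

If $k\le2$, then $H(C)=C$, because $h_T(1)=1$ and $h_T(2)=2$. The second inequality then yields
$$\mathrm{cost}(S,C)\ge\frac{1-\varepsilon}{1+\varepsilon}\,\mathrm{cost}(X,C)\ge(1-2\varepsilon)\,\mathrm{cost}(X,C).\qquad∎$$

## D Omitted Proofs in Section 5

### D.1 Communication lower bound

**Unique disjointness problem.** Each of $t\ge2$ players holds a subset of $[m]$. They are promised that either the sets are pairwise disjoint, or one element belongs to all of them and they are otherwise pairwise disjoint. Distinguishing these cases with error at most $1/3$ requires $\Omega(m/t)$ bits, even with a shared blackboard and shared randomness [9, 12].

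*Proof of Theorem 5.1.* Choose positive integers $a_j$ with $\sum_j(a_j-1)=k-2$ and $\prod_ja_j=K^\star-1$. Each party uses one coordinate and sets its other coordinates to zero. Let $M=\lceil2\sqrt\alpha\rceil+1$ and
$$G=\prod_j\{0,M,\dots,(a_j-1)M\}.$$
Let $A$ consist of the points of $G$ with at most one nonzero coordinate. Then $|A|=k-1$ and $|G\setminus A|=K^\star-k$. Put $p=(1,0,\dots,0)$ and $m=\lfloor(n-1)/(k-1)\rfloor\ge n/(2k)$. We say that an output *misses* $g$ if it has no center at distance less than $M/2$ from $g$.

**A point that is often missed.** The *base dataset* has $m$ copies of each nonzero point of $A$ and one copy of $p$. Its remaining rows, of which there are at least $m$, are at the origin. The rows are in uniformly random order.

This dataset has $\mathrm{OPT}=0$, so a successful output contains the $k$ points of $A\cup\{p\}$. These points are at distance at least $M-1\geq M/2$ from $G\setminus A$. There are at most $K-k$ other centers, and each is at distance less than $M/2$ from at most one grid point. Hence a successful output misses at least $K^\star-K$ points of $G\setminus A$.

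The scheme succeeds with probability at least $2/3$. By averaging, some fixed $g\in G\setminus A$ is missed on the base dataset with probability at least $2\theta/3$.

**Reduction from unique disjointness.** Let $J=\{j:g^{(j)}\ne0\}$, so that $2\le|J|\le k-2$. Given an instance $(Z_j)_{j\in J}$ on $[m]$, the players create the following rows without communicating.

- In row $i\le m$, coordinate $j$ equals $g^{(j)}$ if $j\in J$ and $i\in Z_j$. Otherwise it is zero.
- Each nonzero $a\in A$ has its own batch of $m$ rows. Let $j$ be its nonzero coordinate. If $a^{(j)}=g^{(j)}$, party $j$ fills the batch with $m-|Z_j|$ copies of $a$ and $|Z_j|$ copies of the origin. Otherwise the batch has $m$ copies of $a$.
- One row equals $p$, and any remaining rows are at the origin.

They apply a shared random permutation to the rows and run the scheme. One player simulates the server and the parties outside $J$, whose inputs are public.

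If the sets are pairwise disjoint, the input is distributed exactly as the base dataset. So $g$ is missed with probability at least $2\theta/3$.

Otherwise, one row equals $g$, one equals $p$, and all the others lie in $A$. The $k$ centers $A\cup\{g\}$ show that $\mathrm{OPT}\le1$. Missing $g$ costs at least $M^2/4>\alpha$, so it happens with probability at most $\theta/3$.

By a Chernoff bound, $O(1/\theta)$ independent runs distinguish the two cases. Hence one run uses $\Omega(\theta m/|J|)=\Omega(\theta n/k^2)$ bits. ∎

### D.2 Proof of Theorem 5.2

Only Step 1 communicates, so Theorem 3.2 gives the communication bound and the success probability. Assume that Step 1 succeeds. Let $C$ be the output, and let $C^*$ be an optimal $k$-means solution for $X$.

By Theorem 2.4 and the monotonicity of $h_T$, we have $B\subseteq C$ and $|C|\le h_T(k-1)+1$. The same theorem gives
$$\mathrm{dist}(x,C)^2\le4k^2T\,\rho_A(x)^2\qquad\text{for all }x.\tag{7}$$
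By (S1) and the optimality of $B$,
$$\mathrm{cost}(S,B)\le\mathrm{cost}(S,C^*)\le2\,\mathrm{OPT}.\tag{8}$$

**Lemma D.1 (A bound for every row).** For every $i\in[n]$,
$$\mathrm{dist}(x_i,C)^2\le(1+\varepsilon_0)^2\,\mathrm{dist}(x_i,C^*)^2+\Gamma\cdot\mathrm{OPT}/u_i.$$

*Proof.* Write $x=x_i$, $u=u_i$ and $L=\mathrm{OPT}$. If the algorithm returns in Step 2, then $P_A\le2L$, and (1) and (7) prove the claim. Otherwise we distinguish two cases.

**Case 1: $\Delta\le25L/\varepsilon_0^2$.** A sample $s$ assigned to $b_a\ne b_q$ has $\rho_A(x_s)\le\|x_s-b_a\|$. A sample assigned to $b_q$ has $\rho_A(x_s)\le\|x_s-b_q\|+\rho_A(b_q)$. Since $B_{<q}\subseteq A$ and $q$ is redundant, $w_q\rho_A(b_q)^2\le\Delta$. Hence $P_A\le4L+2\Delta$ by (8). By (1),
$$\rho_A(x)^2\le\frac{10L+4\Delta}{u}\le\frac{102L}{\varepsilon_0^2u},$$
and (7) proves the claim.

**Case 2: $\Delta>25L/\varepsilon_0^2$.** Let $c_a$ be a point of $C^*$ nearest to $b_a$. Every sample $s$ assigned to $b_a$ satisfies $\|b_a-c_a\|\le\|x_s-b_a\|+\mathrm{dist}(x_s,C^*)$. Squaring, summing with weights and using (8), we get $w_a\|b_a-c_a\|^2\le8L$. Thus
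$$\|b_a-c_a\|\le r_a:=3\sqrt{L/w_a}.$$
If $c_{a'}=c_a$ with $a'<a$, then $\|b_a-b_{a'}\|\le2r_a$. This would give $\Delta\le36L$, contrary to the case assumption. So the $c_a$ are distinct, and $C^*=\{c_1,\dots,c_k\}$.

Let $c_a$ be nearest to $x$. If $\|x-c_a\|\ge r_a/\varepsilon_0$, then $\|x-b_a\|\le(1+\varepsilon_0)\,\mathrm{dist}(x,C^*)$, and we are done. Otherwise
$$\|x-b_a\|\le(1+1/\varepsilon_0)\,r_a\le\frac4{\varepsilon_0}\sqrt{L/w_a}.\tag{9}$$
If $u\le2kw_a$, then (9) gives $\mathrm{dist}(x,C)^2\le32kL/(\varepsilon_0^2u)$, and we are again done.

Suppose finally that $u>2kw_a$. Since $u<w(S)\le kw_1$, we have $a\ge2$. The samples assigned to $b_a,\dots,b_k$ have total weight at most $kw_a<u/2$. By (8), the samples farther than $2\sqrt{L/u}$ from their own center have total weight at most $u/2$. Every other sample is within $2\sqrt{L/u}$ of $B_{<a}$. So Lemma 2.3(a) and (S3) give
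$$\rho_{B_{<a}}(x)\le3\sqrt{L/u}.\tag{10}$$
By (9), (10), Lemma 2.3(b) and $u>w_a$,
$$\rho_{B_{<a}}(b_a)\le\Big(3+\frac4{\varepsilon_0}\Big)\sqrt{L/w_a}\le\frac5{\varepsilon_0}\sqrt{L/w_a}.$$
Therefore $a$ is redundant, and $q\ge a$. This means that $B_{<a}\subseteq A$. Now (10) gives $\rho_A(x)^2\le9L/u$, and (7) proves the claim. ∎

It remains to add up the costs. Applying (S1) to both $B$ and $C^*$ gives
$$(1-\varepsilon_0)\,\mathrm{cost}(I,B)\le(1+\varepsilon_0)\,\mathrm{cost}(I,C^*)+2\varepsilon_0\mathrm{OPT}.$$
Since $B\subseteq C$ and $\mathrm{cost}(I,C^*)\le\mathrm{OPT}$, it follows that
$$\mathrm{cost}(I,C)\le\mathrm{cost}(I,C^*)+6\varepsilon_0\mathrm{OPT}.$$
Summing Lemma D.1 over $O$, and using (S2) with $\sigma=\varepsilon_0/\Gamma$, gives
$$\mathrm{cost}(O,C)\le(1+3\varepsilon_0)\,\mathrm{cost}(O,C^*)+\varepsilon_0\mathrm{OPT}.$$
Together these yield $\mathrm{cost}(X,C)\le(1+10\varepsilon_0)\,\mathrm{OPT}=(1+\varepsilon)\,\mathrm{OPT}$. ∎
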